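# Unbounded multipliers and a sharp angle condition for mixed-index differential variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Pang and Stewart proved that Euler time stepping has bounded iterates, and converges along subsequences, for a class of mixed-index differential variational inequalities over a closed convex cone. They assume that the cone splits into an index-one and an index-two factor. We show that what survives without this assumption depends on two sector angles: the angle $\alpha$ of the coupling matrix and the angle $\beta$ of the algebraic map. Whenever $\alpha+\beta>\pi/2$, we construct a linear system over a nonpolyhedral cone in $\Re^7$, with angles at most $\alpha$ and $\beta$, that satisfies all their other hypotheses. Its unique weak solution has a multiplier in no $L^p$ with $p>1$, and the discrete multipliers diverge in all these norms. Conversely, if $\alpha+\beta\le\pi/2$, the iterates are bounded for every closed convex cone, provided that the coupling is constant and the algebraic map is a psd-plus linear map of angle $\beta$ plus a convex gradient. For continuously differentiable nonlinear data with $\alpha+\beta<\pi/2$, the multipliers stay bounded as long as the states do.

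## 1 Introduction

A differential variational inequality (DVI) couples a differential equation for a state $x\in\Re^n$ to a variational inequality for a multiplier $u\in\Re^m$. Pang and Stewart [7] analyze an Euler scheme for DVIs that include

$$\dot x=f(t,x)+B(t,x)u,\quad x(0)=x^0,\qquad K\ni u\perp G(t,x)+F(u)\in K^*, \tag{1.1}$$

where $K$ is a closed convex cone with dual $K^*$. Their Theorem 8.1 treats the case of *mixed index*. There $F=E^T\circ\Psi\circ E$ with $\Psi$ strongly monotone, so the algebraic condition determines $Eu$. The rest of $u$ is controlled by the dynamics, through the positive definite *coupling matrix* $J_xG\,B$.

That theorem requires $K$ to be the sum of a cone in $\ker E$ and a cone in $(\ker E)^\perp$. This is condition (E) of [7]. It is restrictive: a Lorentz cone of dimension at least three violates it whenever both subspaces are nontrivial. Whether it is needed for convergence is not settled in [7].

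This paper shows that the answer depends on the combined asymmetry of the coupling matrix and of $F$. Measure these by sector angles $\alpha,\beta<\pi/2$ (Sect. 2.2), and retain all hypotheses of [7, Theorem 8.1] except (E).

- If $\alpha+\beta>\pi/2$, the theorem fails, even for linear data. For any superlinear function $\Phi$, there is a cone in $\Re^7$ for which the unique weak solution has $\int\Phi(|u|)\,dt=\infty$. Thus the loss of regularity lies in the DVI itself, and changing the scheme cannot remove it (Theorem 3.1).
- If $\alpha+\beta\le\pi/2$, boundedness and subsequential convergence hold for every cone, when the coupling is constant and $F$ is a psd-plus linear map of angle $\beta$ plus a convex gradient. For $C^1$ maps $G,F$ and $\alpha+\beta<\pi/2$, they hold while the states remain bounded, in particular for a short time (Theorem 4.1).

For linear cone complementarity systems these results give an exact dichotomy, including the critical case $\alpha+\beta=\pi/2$ (Corollary 4.1).

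### 1.1 Structure of paper

Section 2 fixes the setting and discusses earlier work. Section 3 constructs the counterexample. Section 4, which is independent of that construction until its last corollary, proves the bounds. Section 5 lists some remaining questions.

## 2 Formulation

### 2.1 Setting of the DVI

A *weak solution* of (1.1) on $[0,T]$ consists of an absolutely continuous $x$ and an integrable $u$ that satisfy (1.1) almost everywhere. Given $\theta\in[0,1]$ and a step $h$ dividing $T$, put $t_i\equiv ih$. The scheme of [7] is

$$\begin{aligned}&x^i=x^{i-1}+h\,[\,f(t_i,\theta x^{i-1}+(1-\theta)x^i)+B(t_{i-1},x^{i-1})u^i\,],\\ &K\ni u^i\perp y^i+F(u^i)\in K^*,\qquad y^i\equiv G(t_i,x^i).\end{aligned}\tag{2.1}$$

Let $\widehat x^h$ be the piecewise linear interpolant of the states and $\widehat u^h$ the piecewise constant interpolant of the multipliers. Our *standing assumptions* are:

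- (A) $f$, $B$ and $G$ are Lipschitz on $[0,T]\times\Re^n$.
- (B) $B$ is bounded.
- (C′) $F=E^T\circ\Psi\circ E$, where $\Psi(0)=0$ and $\Psi$ is Lipschitz and strongly monotone, with modulus $\eta_\Psi$, on the range of $E$.
- (D) The maps $u\mapsto G(t,r+B(t',x')u)$ are strongly monotone with a modulus $\eta>0$ independent of $t,r,t',x'$.
- (I) The complementarity problem in (1.1) has a solution $u^0$ at $(0,x^0)$.

Under these assumptions the iterates exist and are unique for all small $h$ [7, Proposition 8.2]. Only such $h$ are considered. If (E) also holds, [7, Theorem 8.1] asserts that the iterates are bounded uniformly in $h$, that $E(u^i-u^{i-1})=O(h)$, and that a subsequence of $(\widehat x^h,\widehat u^h)$ converges to a weak solution, uniformly in $x$ and weakly in $L^2$ in $u$. Condition (E) is automatic when $F=0$.

The estimate on $E(u^i-u^{i-1})$ is not needed for convergence, by Minty's classical argument.

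**Lemma 2.1** *Let $1<p<\infty$. Suppose that, along a sequence $h\downarrow0$, the states are bounded and $\widehat u^h$ is bounded in $L^p$. Then along a subsequence $\widehat x^h$ converges uniformly and $\widehat u^h$ converges weakly in $L^p$. Every such limit $(x,u)$ is a weak solution.*

*Proof* The derivatives of $\widehat x^h$ are bounded in $L^p$, which gives compactness. The summed difference equation passes to the limit because the coefficient of $\widehat u^h$ converges uniformly.

For $v\in K$, monotonicity gives $\langle v-u^i,y^i+F(v)\rangle\ge0$. This is affine in $u^i$, with uniformly convergent coefficients. Using a countable dense subset of $K$, we find for almost every $t$ that $u(t)\in K$ and
$$\langle v-u(t),G(t,x(t))+F(v)\rangle\ge0\quad\text{for all }v\in K.$$
Replace $v$ by $u(t)+s(v-u(t))$, divide by $s$, and let $s\downarrow0$. □

As suspected in [7, Sect. 8], that estimate can fail without (E), even if $K\cap\ker E=\{0\}$.

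*Example 2.1* Take the self-dual cone $K=\{u\in\Re^3:u_1,u_2\ge0,\ u_3^2\le2u_1u_2\}$. Let $Eu=(u_1,u_2)$, $\Psi=I$, $f=(0,0,-1)$, $B=I$, $G=x$, $x^0=(-1,0,0)$ and $u^0=(1,0,0)$. The first iterate $u$ is complementary to
$$s=((1+h)u_1-1,\ (1+h)u_2,\ h(u_3-1)).$$
Suppose $E(u-u^0)=O(h)$. Then $u_3=O(h^{1/2})$, and $s_3\sim-h$. Nonzero complementary vectors in $K$ satisfy $s=\sigma(u_2,u_1,-u_3)$ for a scalar $\sigma$. The second coordinate gives $\sigma=O(h)$, so $s_3=O(h^{3/2})$, a contradiction.

### 2.2 The angle of a matrix

For a real positive semidefinite matrix $H$, not necessarily symmetric, let $\operatorname{ang}H$ be the least $\alpha\in[0,\pi/2]$ such that $|\arg z^*Hz|\le\alpha$ for all complex vectors $z$ with $z^*Hz\ne0$.

Symmetric matrices have angle zero. A planar rotation through $\pm\alpha$ has angle $\alpha$. If $H$ is positive definite, with symmetric and skew parts $H_s$ and $H_a$, then
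$$\tan(\operatorname{ang}H)=\|H_s^{-1/2}H_aH_s^{-1/2}\|.$$
The angle is less than $\pi/2$ exactly when $H$ is *psd-plus*, meaning that $u^THu=0$ implies $Hu=0$. The psd-plus matrices are exactly the linear maps satisfying (C′) [7, Lemma 6.4].

### 2.3 Connections to earlier work

For $F=0$, Stewart [9] showed that positive definiteness of the coupling, which suffices for existence, does not suffice for uniqueness; see also [10, Chap. 5]. In that case a solution with bounded multiplier always exists by [7].

Later results for singular feedthrough matrices largely rest on passivity or related conditions [1,2,5,11]. The paper [11] also has a static example of non-Lipschitz multipliers. Passivity forces the bilinear form of the coupling to be symmetric on $\ker E$, which we do not require. The oblique subgradient theory of [4] likewise uses symmetric matrices. We know of no earlier example of the loss of integrability proved here, nor of a sharp replacement for (E).

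Several ingredients come from elsewhere. Sum-of-angles conditions appear in the small phase theorems of feedback theory [3]. Lemma 4.2 uses a multiplier of the type introduced by Zames and Falb [13], and its part (i) is an instance of the Willems–Brockett inequality [12]. Such tools give quadratic estimates, so further arguments are needed for pointwise bounds and for the critical angle. Our use of the compactness of the sphere is in the spirit of the length bounds for steepest descent curves in [6]. The counterexample uses slow passage near a saddle-node, a mechanism familiar from intermittency [8].

## 3 A DVI whose multiplier is merely integrable

Fix $\alpha,\beta\in(0,\pi/2)$ with $\alpha+\beta>\pi/2$, and put
$$a\equiv-\cos(\alpha+\beta)>0,\qquad\kappa\equiv\cos\alpha.$$
Decreasing $\alpha$ if necessary, assume $a\le\kappa/100$. We identify $\Re^2$ with $\mathbb C$.

We first find a three-dimensional system that responds to a steady push with violent bursts. We then place infinitely many copies of it on the faces of one cone.

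### 3.1 A relaxation oscillator

Let $\mathcal L\equiv\{(v,w)\in\Re\times\mathbb C:v\ge|w|\}$. For $\nu,\lambda>0$ and a Lipschitz function $g$, consider

$$\dot\zeta=-g(t)+\nu v,\quad\dot z=e^{\mathrm i\alpha}w,\qquad\mathcal L\ni(v,w)\perp(\zeta,\ z+\lambda e^{-\mathrm i\beta}w)\in\mathcal L.\tag{3.1}$$

The complementarity condition is equivalent to

$$0\le\zeta\perp v-|w|\ge0,\qquad-(z+\lambda e^{-\mathrm i\beta}w)\in\zeta\,\partial|w|.\tag{3.2}$$

For $\zeta\ge0$ the inclusion is strongly monotone in $w$. Its unique solution $w(\zeta,z)$ satisfies
$$\lambda\cos\beta\,|w(\zeta,z)-w(\zeta',z')|\le|\zeta-\zeta'|+|z-z'|.$$
Substituting $w(\max(\zeta,0),z)$ turns (3.1) into a system (1.1) with $F=0$, $G=\zeta$ and the scalar multiplier $v-|w|$. It therefore has a locally Lipschitz solution from every initial state with $\zeta\ge0$. The solution is unique by Gronwall's lemma, since the scalar multiplier contributes a nonpositive term to the derivative of the squared distance between two solutions. It is $C^1$ where $\zeta>0$.

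Write $Z\equiv|z|$ and $\xi\equiv\zeta/Z$. By (3.2), $w=0$ if $Z\le\zeta$. Otherwise
$$z=-(\lambda|w|e^{-\mathrm i\beta}+\zeta)\,w/|w|.$$
Let $r(\xi)$ be the nonnegative root of $|re^{-\mathrm i\beta}+\xi|=1$ for $\xi\le1$, and let $r(\xi)=0$ for $\xi\ge1$. On $[0,1]$, the function $r$ is smooth and decreasing, and
$$1-\xi\le r(\xi)\le\min\{1,(1-\xi)/\cos\beta\}.$$
With $\gamma(\xi)\equiv a\,r(\xi)-\kappa\xi$, we obtain

$$\lambda|w|=Z\,r(\xi),\qquad\dot Z=|w|\,\gamma(\xi).\tag{3.3}$$

Since $|\dot z|\le Z/\lambda$, a nonzero $z$ stays nonzero. For $\lambda=1$,

$$\dot\xi\ \ge\ -\frac gZ+r(\xi)\,[\nu-\xi\gamma(\xi)]\quad\text{a.e., with equality where }\zeta>0.\tag{3.4}$$

The function $\gamma$ decreases strictly from $\gamma(0)=a$ and vanishes at some $\xi_0\le1/100$. Put
$$\nu_*\equiv\max_{\xi\ge0}\xi\gamma(\xi)\in(0,a/4].$$
Fix $\xi_1\in(0,\xi_0)$ such that $\xi\gamma(\xi)\le\nu_*/2$ for $\xi\ge\xi_1$. We always take $\nu\in(\nu_*,2\nu_*]$, so that

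$$\gamma(\xi)\le-\kappa/4\le-\nu\quad\text{for }\xi\ge1/2.\tag{3.5}$$

When $\nu$ is close to $\nu_*$, the ratio $\xi$ takes a long time to cross the region where $Z$ grows exponentially. The next two lemmas show that the resulting bursts are finite, large and recurrent.

**Lemma 3.1** *Let $\lambda=1$, $g\le3$ and $\zeta(0)\ge Z(0)>0$. There is a constant $c_\nu$, depending only on $\alpha,\beta,\nu$, such that*
$$Z-\zeta\le c_\nu,\qquad|w|\le c_\nu,\qquad Z(t)\le\max\{Z(s),c_\nu\}\quad(0\le s\le t).$$

*Proof* Let $\mu\in(0,\nu]$ be the minimum of $r(\xi)[\nu-\xi\gamma(\xi)]$ on $[0,1/2]$, and put $Y\equiv Z-\zeta$. Consider a maximal interval on which $Y>6/\mu$. There (3.4) gives $\dot\xi\ge\mu/2$ wherever $\xi\le1/2$. Hence $\xi<1/2$ can hold only on an initial subinterval, of length at most $1/\mu$.

If this subinterval is nonempty, then $Z\le12/\mu$ at its start, so $Y\le Z\le12e^{1/\mu}/\mu$ on it. On the rest of the interval, $\dot Y\le3-\nu|w|\le3-\nu Y<0$. This bounds $Y$, and hence $|w|\le\max(Y,0)/\cos\beta$. Finally, $Z$ can increase only where $\xi<1/2$, and there $Z\le2Y$. □

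**Lemma 3.2** *There is $c_0>0$, depending only on $\alpha,\beta$, with the following property. Given $R>0$, for every $\nu$ sufficiently close to $\nu_*$ there is $c'_\nu$ such that, if*
$$\lambda=1,\quad1\le g\le3\text{ on }[0,T'],\quad\zeta(0)=Z(0)\ge1,\quad T'\ge2Z(0)+c'_\nu,$$
*then $\zeta$ has a zero in $[0,T']$ and*
$$\int_{[0,T']\cap\{|w|\ge R\}}|w|\,dt\ \ge\ c_0\,(T'-2Z(0)-c'_\nu).$$

*Proof* Extend $g$ by a constant beyond $T'$. Since $\dot\xi<0$ at $\xi=1$, we always have $\zeta\le Z$. Where $Z\le1/2$, we have $\dot Z\ge-\zeta$ and $\zeta\dot\zeta\le-\zeta/2$, so $Z-\zeta^2$ is nondecreasing. This quantity is at least $1/4$ when $Z=1/2$. Therefore $Z\ge1/4$ at all times.

*Return to zero.* Put $Z_1\equiv48/\kappa$. We claim that if $\xi(s)\ge1/2$, then $\zeta$ has a zero in $[s,s+2Z(s)+Z_1]$.

While $\xi\ge1/2$, (3.5) gives $\dot\zeta+\dot Z\le-1$. Hence
$$s'\equiv\inf\{t\ge s:\xi(t)<1/2\}\le s+2Z(s).$$
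At $s'$ we have $\xi=1/2$ and $\dot\xi\le0$. By (3.4) and (3.5), $3/Z(s')\ge\kappa/16$. Thus $Z(s')\le Z_1$ and $\zeta(s')\le Z_1/2$. Since $\dot Z\le aZ$ and $aZ_1\le1/2$, we have $Z\le2Z_1$ on $[s',s'+Z_1]$. On that interval $\dot\zeta\le-1+2\nu Z_1\le-1/2$ as long as $\zeta>0$. The claim follows.

*A burst.* Suppose $\zeta(s_0)=0$. While $\xi\le\xi_1$, we have $\dot Z\ge\gamma_1Z$, where $\gamma_1\equiv r(\xi_1)\gamma(\xi_1)>0$. By Lemma 3.1, $\xi$ must reach $\xi_1$ at a first time $s_1>s_0$. The number $M\equiv Z(s_1)$ satisfies
$$\tfrac14e^{\gamma_1(s_1-s_0)}\le M\le c_\nu.$$
The equality case of (3.4) gives
$$s_1-s_0\ge\int_0^{\xi_1}\frac{d\xi}{\nu-\xi\gamma(\xi)}.$$
This integral tends to infinity as $\nu\downarrow\nu_*$, because the smooth function $\xi\gamma(\xi)$ attains $\nu_*$ in $(0,\xi_1)$. Hence $M$ is uniformly as large as we please when $\nu$ is close to $\nu_*$.

Put $\vartheta\equiv e^{-4/\nu_*}$. Take $\nu$ so close to $\nu_*$ that always $\vartheta M\ge\max\{24/\nu_*,2R\}$. On $[s_1,s_1+4/\nu_*]$ we have $\vartheta M\le Z\le M/\vartheta$. On this interval (3.4) gives $\nu_*/8\le\dot\xi\le1$ while $\xi_1\le\xi\le1/2$. So $\xi$ reaches $1/2$ at a time $s_2$ with $1/4\le s_2-s_1\le4/\nu_*$. Moreover,
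$$|w|\ge\vartheta M/2\ge R\ \text{ on }[s_1,s_2],\qquad\int_{s_1}^{s_2}|w|\,dt\ge\vartheta M/8.$$
By the claim, $\zeta$ vanishes again at a time $s_3>s_2$ with
$$s_3-s_0\le\gamma_1^{-1}\log(4M)+4/\nu_*+2M/\vartheta+Z_1\le cM,$$
where $c$ depends only on $\alpha,\beta$.

The first zero of $\zeta$ occurs by time $2Z(0)+Z_1$. After it, time is partitioned into cycles $[s_0,s_3]$ of lengths between $1/4$ and $cc_\nu$. Each contributes at least $\vartheta/(8c)$ times its length to the integral. Sum over the cycles completed by time $T'$. □

We now let the forcing press the system briefly against the constraint.

**Proposition 3.1** *Let $\ell_*\equiv\sqrt{\nu_*}/3$, $0<d\le1$ and $R>0$. There are $\nu\in(\nu_*,2\nu_*]$ and $c,\lambda_0>0$ such that the following holds for all $\ell\in[\ell_*,1]$ and $0<\lambda\le\lambda_0$. Let $g(t)=-2\ell t$, and start* (3.1) *at a time $t'\le-2d$ with*
$$\zeta(t')=\ell(t'^2-d^2),\qquad\lambda\le|z(t')|\le\ell d^2/8.$$
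*Then:*

(a) *$v=0$ for $|t|\ge2d$, and $\nu\int v\,dt\le2\ell d^2$;*

(b) *$|w|\le c$ and $0<|z|\le\ell d^2/8$ throughout, and $|z|\le c\lambda$ for $t\ge0$;*

(c) *$\int_{\{|w|\ge R\}}|w|\,dt\ge c_0\ell d^2/8$.*

*Proof* Choose $\nu$ by Lemma 3.2 for the threshold $R/(\ell_*d)$. The solution has $v=0$ until
$$t''\equiv-(d^2+|z(t')|/\ell)^{1/2},$$
when $\zeta=Z$. Put $g_0\equiv\ell d$. Then $g\le3g_0$ after $t''$, and $g\ge g_0$ on $[t'',t''+d/2]$.

Use $(t-t'')/\lambda$ as time, divide $(\zeta,z)$ by $\lambda g_0$, and divide $(v,w,g)$ by $g_0$. This gives (3.1) with $\lambda=1$ and $1\le Z(0)\le d/(8\lambda)$. For small $\lambda$, Lemma 3.2 with $T'=d/(2\lambda)$ yields (c), and a zero of $\zeta$ before $t=0$. Lemma 3.1 then yields (b).

Finally, $v\ne0$ implies $\zeta\le Z\le\ell d^2/8$. Since $\zeta(t)=\ell(t^2-d^2)+\nu\int_{t'}^tv$, part (a) follows. □

### 3.2 Construction of the cone

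Write vectors in $\Re^7=\Re^3\times\mathbb C\times\mathbb C$ as $x=(x_a,x_b,x_c)$. Put $q(t)\equiv(1,t,t^2)$ and
$$Bu\equiv(u_a,e^{\mathrm i\alpha}u_b,e^{\mathrm i\alpha}u_c),\qquad Du\equiv(0,0,e^{-\mathrm i\beta}u_c).$$
On $[0,1]$, consider

$$\dot x=(\dot q(t),0,0)+Bu,\quad x(0)=(q(0),0,1),\qquad K\ni u\perp x+Du\in K^*.\tag{3.6}$$

Conditions (A), (B), (C′) and (D) hold, with $Eu=u_c$.

**Theorem 3.1** *Let $\alpha,\beta\in(0,\pi/2)$ satisfy $\alpha+\beta>\pi/2$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(s)/s\to\infty$. There is a system* (3.6)*, over a closed convex cone $K\subset\Re^7$ and with $\operatorname{ang}B\le\alpha$ and $\operatorname{ang}D=\beta$, such that:*

(a) *the standing assumptions hold and there is exactly one weak solution;*

(b) *this solution satisfies $\int_0^1\Phi(|u|)\,dt=\infty$.*

*For $\Phi(s)=s\log(1+s)$, it follows that $u\notin L^p$ and $\lim_{h\downarrow0}\|\widehat u^h\|_{L^p}=\infty$ for every $p>1$.*

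*Proof* For $k\ge1$, let $\tau_k\equiv1-2^{1-k}$ and $I_k\equiv[\tau_k,\tau_{k+1}]$. Let $\bar t_k$ be the midpoint of $I_k$, and put $d_k\equiv2^{-k}/100$. Choose $R_k$ with $\Phi(s)\ge s/d_k^2$ for $s\ge R_k$. Proposition 3.1, applied to $(d_k,R_k)$, supplies constants $\nu_k$ and $c_k$.

*Step 1: the trajectory.* We define $(x,u)$ successively on the intervals $I_k$. Write $X(t)\equiv x_a(t)-q(t)$. Assume that at time $\tau_k$

$$|X|\le2\sum_{j<k}d_j^2,\qquad0<|(x_b,x_c)|\le1+\sum_{j<k}d_j^2,\qquad|x_b|\le\ell_*d_k^2/16.\tag{3.7}$$

This holds for $k=1$. Since $|X(\tau_k)|\le1/10$, there is a scalar $\sigma_k$ with $|\sigma_k|\le3/2$ such that
$$\langle(\sigma_k,-2\bar t_k,1),\ q(t)+X(\tau_k)\rangle=(t-\bar t_k)^2-d_k^2\quad\text{for all }t.$$
Put $n_k\equiv\ell_k(\sigma_k,-2\bar t_k,1)$, with $\ell_k>0$ chosen so that $|n_k|^2=\nu_k$. Then $\ell_k\le|n_k|\le3\ell_k$ and $\ell_*\le\ell_k\le\min\{1,5\ell_*\}$.

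For a small $\lambda_k>0$, define
$$P_k(v,w)\equiv\big(v\,n_k,\ \sqrt{1-\lambda_k}\,w,\ \sqrt{\lambda_k}\,w\big),\qquad(\zeta,z)\equiv P_k^Tx.$$
Then
$$P_k^TBP_k=\operatorname{diag}(\nu_k,e^{\mathrm i\alpha}),\qquad P_k^TDP_k=\operatorname{diag}(0,\lambda_ke^{-\mathrm i\beta}).$$
Choose $\lambda_k$ small enough for Proposition 3.1 and for

$$\lambda_k\le|z(\tau_k)|\le\ell_kd_k^2/8,\qquad(c_k+2)\sqrt{\lambda_k}\le\ell_*d_{k+1}^2/16.\tag{3.8}$$

This is possible by (3.7). Indeed, $|z(\tau_k)|\to|x_b(\tau_k)|$ as $\lambda_k\downarrow0$. If that limit is zero, then $|z(\tau_k)|=\sqrt{\lambda_k}\,|x_c(\tau_k)|$ with $x_c(\tau_k)\ne0$.

On $I_k$, let $(v,w)$ be the multiplier of Proposition 3.1, with time shifted by $\bar t_k$. Set $u\equiv P_k(v,w)$ and define $x$ by the differential equation in (3.6). Then $P_k^Tx$ is the state in that proposition. By its part (a), $X$ moves by at most $\sqrt{\nu_k}\int v\le2d_k^2$ on $I_k$.

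The component of $(x_b,x_c)\in\mathbb C^2$ orthogonal to the complex line through $(\sqrt{1-\lambda_k},\sqrt{\lambda_k})$ is constant on $I_k$. Hence part (b) and (3.8) give, on $I_k$,

$$0<|(x_b,x_c)|\le1+\sum_{j\le k}d_j^2\le2,\quad|x_b|\le|z|+2\sqrt{\lambda_k}\le\ell_*d_k^2,\quad|Du|\le1.\tag{3.9}$$

At $\tau_{k+1}$ we have $|z|\le c_k\lambda_k$, so (3.7) holds for $k+1$.

Since $|w|\le|u|\le2v$, parts (a) and (c) of the proposition give
$$\int_{I_k}|u|\,dt\le4d_k^2/\nu_*,\qquad\int_{I_k}\Phi(|u|)\,dt\ge c_0\ell_*/8.$$
Thus $u\in L^1$, the state extends absolutely continuously to $[0,1]$, and $\int_0^1\Phi(|u|)\,dt=\infty$.

*Step 2: the cone.* Let $K$ be the closed convex cone generated by the sets $P_k\mathcal L$. Fix $t\in I_k$ and $j\ne k$, and put $i\equiv\min(j,k)$. Then
$$|t-\bar t_j|\ge2^{-i-2}=25d_i,\qquad|X(t)-X(\tau_j)|\le2\sum_{l\ge i}d_l^2\le3d_i^2.$$
Consequently, $(\zeta_j,z_j)\equiv P_j^T(x(t)+Du(t))$ satisfies
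$$\zeta_j\ge\ell_j(625-1-9)\,d_i^2,\qquad|z_j|\le|x_b|+3\sqrt{\lambda_j}\le4\ell_*d_i^2.$$
Let $K_k'$ denote the set of finite sums of elements of the cones $P_j\mathcal L$ with $j\ne k$. The last estimates imply

$$\langle x(t)+Du(t),u'\rangle\ge\ell_*d_k^2\,|u'|\qquad(t\in I_k,\ u'\in K_k').\tag{3.10}$$

Together with complementarity in (3.1), this shows that $(x,u)$ solves (3.6). Since $u$ vanishes near $t=0$, condition (I) holds with $u^0=0$.

*Step 3: uniqueness.* Let $(x',u')$ be a weak solution. Suppose that
$$t^*\equiv\sup\{t:x'=x\text{ on }[0,t]\}<1,$$
say $t^*\in[\tau_k,\tau_{k+1})$. For almost every $t$ slightly larger than $t^*$, put $(\zeta',z')\equiv P_k^Tx'(t)$. Testing dual feasibility against $P_k(1,0)$ gives $\zeta'\ge0$. With the parameter $\lambda_k$ in (3.2), define
$$w'\equiv w(\zeta',z'),\qquad u''\equiv P_k(|w'|,w'),\qquad s\equiv x'(t)+Du''.$$
By continuity of $w(\cdot,\cdot)$, the vector $s$ is close to $x(t^*)+Du(t^*)$. It therefore satisfies (3.10) with half the constant. Hence $u''$ solves the complementarity problem at $x'(t)$.

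Comparing the solutions $u'$ and $u''$ gives $\langle u'-u'',D(u'-u'')\rangle\le0$. Thus $Du'=Du''$, and $u'\perp s$. Write $u'=\lim(a_l+b_l)$ with $a_l\in P_k\mathcal L$ and $b_l\in K_k'$. Since $\langle s,a_l\rangle\ge0$, the strict bound on $K_k'$ forces $b_l\to0$. So $u'\in P_k\mathcal L$.

It follows that $P_k^Tx'$ solves (3.1) just after $t^*$. Uniqueness for (3.1) gives $u'=u$ almost everywhere there, contrary to the definition of $t^*$.

*Step 4: the scheme.* For $\Phi(s)=s\log(1+s)$, part (b) excludes $u\in L^p$ for all $p>1$. Suppose $\widehat u^h$ were bounded in some $L^p$ along a sequence $h\downarrow0$; we may take $p<\infty$. The states would then be bounded, and Lemma 2.1 would produce a weak solution with multiplier in $L^p$. This contradicts uniqueness. □

Adjoining $t$ as an eighth state makes (3.6) time-invariant and affine, without changing the coupling matrix.

## 4 Bounded iterates under an angle condition

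We keep the standing assumptions and replace (E) by either of the following conditions. Neither involves $K$.

- (F1) $B$ is constant, $G(t,x)=Cx+q(t)$, and $F=D+\nabla\psi$, where $D$ is psd-plus and $\psi$ is convex and differentiable. Moreover, $\operatorname{ang}(CB)+\operatorname{ang}D\le\pi/2$.
- (F2) $G$ and $F$ are $C^1$, and $\sup_{t,x}\operatorname{ang}(J_xG\,B)+\sup_u\operatorname{ang}JF<\pi/2$.

The symbol $\lesssim$ denotes an inequality up to a constant independent of $h$ and of the indices.

### 4.1 Preliminary estimates

Put $\Gamma_i(v)\equiv h^{-1}[G(t_{i-1},x^{i-1}+hB(t_{i-1},x^{i-1})v)-y^{i-1}]$. These maps vanish at zero, are uniformly Lipschitz, and are strongly monotone with modulus $\eta$. We have

$$y^i-y^{i-1}=h\,[g^i+\Gamma_i(u^i)],\qquad|g^i|\lesssim1+|x^{i-1}|+|x^i|.\tag{4.1}$$

Complementarity and (C′) give

$$\eta_\Psi|E(u^i-u^j)|^2\le-\langle u^i-u^j,y^i-y^j\rangle,\qquad\eta_\Psi|Eu^i|^2\le-\langle u^i,y^i\rangle.\tag{4.2}$$

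Taking $j=i-1$ and using (4.1), we obtain

$$|u^i|\lesssim|u^{i-1}|+|g^i|.\tag{4.3}$$

Let $K_0\equiv K\cap\ker E$. Since $F$ takes values in $(\ker E)^\perp$, every $y^i$ lies in $K_0^*$. The first lemma says that large multipliers cannot cancel one another.

**Lemma 4.1** *There are a vector $e_*$ and a constant $c$ such that $|u^i|\le\langle e_*,u^i\rangle+c(|y^i|+|g^i|)$ for all $i\ge1$.*

*Proof* Let $V\equiv K_0\cap(-K_0)$. The cone $K_0\cap V^\perp$ is pointed, so some $e_0\in V^\perp$ satisfies $\langle e_0,v\rangle\ge2|v|$ on it. By compactness of the unit sphere, there is $c'$ with
$$|v|\le\langle e_0,v\rangle+c'|Ev|\quad\text{on }K\cap V^\perp.$$
Write $u^i=v'+v$ with $v'\in V$ and $v\in K\cap V^\perp$. All $y^j$ are orthogonal to $V$, so $\langle v',g^i+\Gamma_i(v'+v)\rangle=0$. Strong monotonicity gives $|v'|\lesssim|g^i|+|v|$. Therefore, for a constant $c''$,
$$|u^i|\le c''\big(\langle e_0,u^i\rangle+c'|Eu^i|+|g^i|\big).$$
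By (4.2), $|Eu^i|\lesssim(|u^i||y^i|)^{1/2}$. Young's inequality completes the proof. □

### 4.2 A fractional energy estimate

Fix $b\in(0,1/2)$. Let $\Delta^s$ denote convolution with the Taylor coefficients of $(1-z)^s$. For vectors $u^0,\dots,u^N$, write $\bar u^i\equiv u^i-u^0$, and set $\bar u^i=0$ for $i\le0$. For any two such sequences, define
$$\mathcal E(u,y)\equiv\sum_{i=1}^N\langle(\Delta^b\bar u)^i,(\Delta^{1-b}\bar y)^i\rangle=\sum_{i,j=1}^NM_{ij}\langle\bar u^i,\bar y^j\rangle.$$

**Lemma 4.2** *We have $\mathcal E(u,y)\ge0$ if one of the following holds for all indices in $\{0,\dots,N\}$:*

(i) *$y^i\in\partial\varphi(u^i)$ for a proper convex function $\varphi$;*

(ii) *$y^i=Su^i$, where $\operatorname{ang}S\le\pi b$;*

(iii) *$y^i=u^i+d^i$, where $|d^i-d^j|\le\sin(\pi b)\,|u^i-u^j|$.*

*Proof* Let $A_l$ and $A'_l$ be the coefficients of $(1-z)^b$ and $(1-z)^{1-b}$. In each sequence the zeroth term is $1$, and the other terms are negative with sum $-1$. We have
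$$M_{ij}=\sum_{l=\max(i,j)}^NA_{l-i}A'_{l-j}.$$
Extending this sum to infinity adds positive terms. The extended sum is the Fourier coefficient of index $k=i-j$ of
$$\overline{(1-z)^b}\,(1-z)^{1-b}=(1-z)\,e^{\mathrm ib(\pi-\phi)},\qquad z=e^{\mathrm i\phi},\quad0<\phi<2\pi.$$
Direct integration gives the value $-\sin(\pi b)/[\pi(k+b)(k+b-1)]$. Thus $M_{ij}\le0$ for $i\ne j$.

The $j$th column sum is $\sum_{l=j}^NA'_{l-j}(A_0+\dots+A_{l-1})$. It is nonnegative because the partial sums of $A$ are positive and decreasing. The same argument applies to the rows.

(i) After translating and subtracting an affine function, we have $\bar y^i\in\partial\varphi(\bar u^i)$ with $\varphi\ge0=\varphi(0)$. Its conjugate $\varphi^*$ is also nonnegative. The inequality $\langle\bar u^i,\bar y^j\rangle\le\varphi(\bar u^i)+\varphi^*(\bar y^j)$ is an equality when $i=j$. Hence
$$\mathcal E(u,y)\ge\sum_{i,j}M_{ij}[\varphi(\bar u^i)+\varphi^*(\bar y^j)]\ge0.$$

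(ii) Let $U(z)$ and $Y(z)$ be the polynomials with coefficients $(\Delta^b\bar u)^i$ and $(\Delta^b\bar y)^i$, $1\le i\le N$. By Parseval's identity,

$$\mathcal E(u,y)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big[(1-z)^{1-2b}\,U^*Y\big]\,d\phi.\tag{4.4}$$

Now use $Y=SU$ and $|\arg(1-z)^{1-2b}|\le\pi/2-\pi b$.

(iii) The same bound on the argument, with (4.4) and the Cauchy–Schwarz inequality, gives
$$\sin(\pi b)\,|\mathcal E(u,d)|\le\mathcal E(u,u)^{1/2}\mathcal E(d,d)^{1/2}.$$
The sign properties of $M$ make $\mathcal E(d,d)$ a nonnegative combination of the numbers $|d^i-d^j|^2$, $0\le i,j\le N$. So $\mathcal E(d,d)\le\sin^2(\pi b)\,\mathcal E(u,u)$, and therefore $|\mathcal E(u,d)|\le\mathcal E(u,u)$. □

Returning to the iterates, put $W_{k,N}\equiv1+|u^k|+\max_{k\le i\le N}|x^i|$. The estimate we need is

$$\sum_{i=l+1}^N|u^i|\le c_1W_{k,N}\sqrt{(N-l)(N-k)}\qquad(k\le l<N).\tag{4.5}$$

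**Proposition 4.1** (a) *Under* (F1)*, there is $c_1$ such that* (4.5) *always holds.*

(b) *Under* (F2)*, there is $c_1$ with the following property. For all $\rho,\bar R$ there is $\tau>0$ such that* (4.5) *holds whenever $t_N-t_k\le\tau$, and $|x^i|\le\rho$ and $|u^i|\le\bar R$ for $k\le i\le N$.*

*Proof* Shift indices so that $k=0$, and write $W\equiv W_{0,N}$. The exponent $b$ will be chosen in each case. Let $v$ equal $\Delta^b\bar u$ on $\{1,\dots,N\}$ and zero elsewhere. Define
$$\tilde u\equiv\Delta^{-b}v,\qquad\check u\equiv(\Delta^{-b})^Tv.$$
Both sequences lie in $\ell^2(\mathbb Z)$, because $b<1/2$. We have $\tilde u^i=\bar u^i$ for $i\le N$, and $\check u^i=0$ for $i>N$. Their Fourier transforms differ by a unimodular scalar factor whose argument lies in $[-\pi b,\pi b]$.

In each case we shall have $\mathcal E(u,y)\le0$ and $y^i-y^{i-1}=h(H\bar u^i+\bar g^i)$, for a fixed matrix $H$ and a remainder $\bar g^i$. These imply

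$$Q\equiv\sum_{i\in\mathbb Z}\langle\check u^i,H\tilde u^i\rangle\le\sum_{i=1}^N|\check u^i|\,|\bar g^i|.\tag{4.6}$$

*Proof of* (a). Take $H=CB$. Choose $\beta=\pi b\in(0,\pi/2)$ with $\operatorname{ang}D\le\beta\le\pi/2-\operatorname{ang}H$. The vector $-y^i-Du^i$ is a subgradient at $u^i$ of $\psi$ plus the indicator function of $K$. Parts (i) and (ii) of Lemma 4.2 give $\mathcal E(u,y)\le0$. Thus (4.6) holds with $|\bar g^i|=|g^i+Hu^0|\lesssim W$.

At the critical angle $Q$ need not control all of $\tilde u$. We show that it controls the tail beyond $N$. Give $\Re^m$ the inner product defined by $H_s$, and write $[\cdot,\cdot]$ and $\|\cdot\|$ for the resulting product and norm on $\ell^2$. Parseval's identity gives
$$\|\check u\|=\|\tilde u\|,\qquad[\check u,\tilde u]\ge\cos\beta\,\|\tilde u\|^2.$$
The matrix $\Sigma\equiv\tan\beta\,H_s^{-1}H_a$ is skew-adjoint, with norm at most one. Hence $\Theta\equiv\cos\beta\,I-\sin\beta\,\Sigma$ has singular values in $[\cos\beta,1]$. Since $Q=[\check u,\tilde u]+\cot\beta\,[\check u,\Sigma\tilde u]$,
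$$\|\check u-\Theta\tilde u\|^2\le2\|\tilde u\|^2-\frac2{\cos\beta}[\check u,\tilde u]+2Q\sin\beta\tan\beta\le2Q\sin\beta\tan\beta.$$
Put $m_r\equiv\sum_{N-r<i\le N}|\bar u^i|$. The last inequality and (4.6) give $Q\lesssim W(\sqrt{NQ}+m_N)$. As $\check u$ vanishes beyond $N$, we conclude that

$$\sum_{i>N}|\tilde u^i|^2\lesssim Q\lesssim NW^2+Wm_N.\tag{4.7}$$

Next we recover $m_r$ from the tail. By Lemma 4.1, there is a constant $c$ such that
$$\varphi_i\equiv\langle e_*,\tilde u^i\rangle+cW\ge|\bar u^i|\quad\text{for all }i\le N.$$
For $i>N$, the equation $(\Delta^b\tilde u)^i=0$ reads $\varphi_i=\sum_{j\ge1}|A_j|\varphi_{i-j}$. Let $A''_j>0$ be the coefficients of $(1-z)^{-b}$. Solving the recursion gives
$$\varphi_{N+l}=\sum_{j=1}^lA''_{l-j}\sum_{i\le N}|A_{N+j-i}|\,\varphi_i.$$
The binomial coefficients satisfy $|A_j|\gtrsim j^{-1-b}$ and $A''_j\gtrsim(j+1)^{b-1}$. For $r\le l<2r$, retain only the terms with $j\le r$ and $i>N-r$. This gives $\varphi_{N+l}\gtrsim m_r/r$. Summing over these $l$ and using (4.7),
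$$m_r\lesssim\sqrt{rQ}+rW.$$
Taking $r=N$ and using (4.7) again yields $m_N\lesssim NW$. Hence $Q\lesssim NW^2$ and $m_r\lesssim W\sqrt{rN}$ for $r\le N$. This proves (4.5).

*Proof of* (b). Let $\alpha,\beta$ be the two suprema in (F2), and choose $b$ with $\beta<\pi b<\pi/2-\alpha$. By compressing $\Psi$ to the range of $E$, we may assume that $E$ is onto. Then $\Psi$ is $C^1$ and $\operatorname{ang}J\Psi\le\beta$.

Put $S\equiv J\Psi(Eu^0)$. For some $\varepsilon_0>0$ depending only on $\eta_\Psi,\beta,b$, we have $\operatorname{ang}(S-\varepsilon_0I)\le\pi b$. Write
$$\Psi=(S-\varepsilon_0I)+\varepsilon_0\big[I+(\Psi-S)/\varepsilon_0\big].$$
By (4.1) and (4.2), all $Eu^i$ lie within $O(\sqrt\tau)$ of $Eu^0$, with a constant depending on $\rho,\bar R$. For small $\tau$, the map $(\Psi-S)/\varepsilon_0$ has Lipschitz constant at most $\sin(\pi b)$ on a ball containing these points. Apply parts (ii) and (iii) of Lemma 4.2 to the sequence $Eu^i$, and part (i) to the normal vectors $-y^i-F(u^i)$. This gives $\mathcal E(u,y)\le0$.

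Let $H$ be $J_xG\,B$ at the first point of the window, and put $\varepsilon\equiv\frac12\eta\cos(\alpha+\pi b)$. For small $\tau$, each $\Gamma_i-H$ is $\varepsilon$-Lipschitz on the ball of radius $\bar R$. Thus (4.6) holds with $|\bar g^i|\le cW+\varepsilon|\bar u^i|$, where $c$ is independent of $\rho,\bar R$. In the Euclidean $\ell^2$ norm, Parseval's identity and (4.6) give
$$2\varepsilon\|\tilde u\|^2\le Q\le\|\tilde u\|\,(cW\sqrt N+\varepsilon\|\tilde u\|).$$
So $\|\tilde u\|\lesssim W\sqrt N$, and (4.5) follows from the Cauchy–Schwarz inequality. □

### 4.3 From averages to pointwise bounds

Fix $\rho$. Call $(h,N)$ *admissible* if $|x^i|\le\rho$ for all $i\le N$. Constants may now depend on $\rho$. For $R\ge|u^0|$, let $k(R)$ be the last index $k\le N$ with $|u^k|\le R$, and put
$$\mu(R)\equiv h\sum_{k(R)<i\le N}|u^i|.$$
Then $\mu(R)\ge R\,(t_N-t_{k(R)})$. Also, $\mu(R)>0$ exactly when $|u^N|>R$. The next two lemmas use only the standing assumptions.

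**Lemma 4.3** *As $R\to\infty$, $\mu(R)\to0$ uniformly over admissible pairs.*

*Proof* Otherwise there are $\delta>0$ and a sequence of blocks of consecutive indices on which $|u^i|>R\to\infty$ and $h\sum|u^i|\ge\delta$. Put $\omega^i\equiv u^i/|u^i|$. By (4.2), $E\omega^i\to0$, so $\operatorname{dist}(\omega^i,K_0)\to0$ uniformly on the blocks. Since $\langle\omega^i,y^i\rangle\le0$ and $y^{i-1}\in K_0^*$, (4.1) gives
$$h\,(\eta|u^i|-|g^i|)\le\langle\omega^i,y^i-y^{i-1}\rangle\le o(1).$$
Thus $h|u^i|\to0$ uniformly.

Assign to step $i$ an interval of length $h|u^i|$ in a new variable $\sigma$. Interpolate $(t,x)$ linearly and $\omega$ by constants. Then
$$dt/d\sigma\le1/R,\qquad dx/d\sigma=B(t_{i-1},x^{i-1})\omega^i+O(1/R).$$
Along a subsequence, on $[0,\delta]$, $t$ tends to a constant $t^*$, $x$ converges uniformly, and $\omega$ converges weakly. The limit $y\equiv G(t^*,x)$ takes values in $K_0^*$. By Lemma 4.1 and the preceding relations, almost everywhere
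$$x'=B(t^*,x)\omega,\qquad\omega\in K_0,\qquad\langle e_*,\omega\rangle\ge1,\qquad\langle\omega,y\rangle\le0.$$
At such a point $\sigma>0$, conditions (A) and (D) give, as $s\downarrow0$,
$$0\ge\langle\omega(\sigma),y(\sigma)-y(\sigma-s)\rangle\ge\eta s|\omega(\sigma)|^2-o(s).$$
So $\omega(\sigma)=0$, a contradiction. □

**Lemma 4.4** *There are $\Lambda\ge\max\{2,|u^0|\}$ and an integer $j_*\ge2$ such that no admissible pair has levels $\Lambda\le R_1<\dots<R_{j_*}$ with*
$$\mu(R_1)\le1/\Lambda,\qquad R_{j+1}\ge\Lambda R_j,\qquad0<\mu(R_{j+1})\le\mu(R_j)/\Lambda\quad(j<j_*).$$

*Proof* We take $\Lambda$ large; the implied constants do not depend on it. Given such levels, put
$$k_j\equiv k(R_j),\quad\mu_j\equiv\mu(R_j),\quad U_j\equiv h\sum_{k_j<i\le N}u^i,\quad d_j\equiv y^N-y^{k_j}.$$
We have $t_N-t_{k_j}\le\mu_j/\Lambda$. Between the indices $k_j$ and $N$, both $x$ and $y$ vary by $O(\mu_j)$. Lemma 4.1 gives $\mu_j\lesssim|U_j|\le\mu_j$. Let $\omega_j\equiv U_j/|U_j|$.

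Since $\mu_j\le1/\Lambda$ and $B$ is Lipschitz,
$$x^N=x^{k_j}+B(t_{k_j},x^{k_j})U_j+O(\mu_j/\Lambda).$$
Condition (D) therefore gives $\langle\omega_j,d_j\rangle\gtrsim\mu_j$.

Now let $j<j'$ and $k_{j'}<i\le N$. By (4.2),
$$\langle u^i,d_j\rangle\le\langle u^i,y^N-y^i\rangle+\langle u^{k_j},y^i-y^{k_j}\rangle\lesssim|u^i|\mu_{j'}+R_j\mu_j\lesssim|u^i|\mu_j/\Lambda.$$
Summing over $i$ gives $\langle\omega_{j'},d_j\rangle\lesssim\mu_j/\Lambda$. As $|d_j|\lesssim\mu_j$, the distances $|\omega_j-\omega_{j'}|$ are bounded below by a positive constant once $\Lambda$ is large. The unit sphere of $\Re^m$ contains only a bounded number of such points. Choose $j_*$ larger than this number. □

**Proposition 4.2** *Under* (F1) *or* (F2)*, $|u^N|$ is bounded uniformly over admissible pairs.*

*Proof* By Lemma 4.3, choose $R_0\ge\Lambda$ such that always $\mu(R_0)\le1/\Lambda$. Put $c_2\equiv\max\{1,c_1^2(2+\rho)^2\}$ and $\Lambda_1\equiv c_2\Lambda$. We claim that for each $R\ge R_0$ there is $\tau_R>0$ such that

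$$|u^k|\le R,\quad0\le t_N-t_k\le\tau_R\quad\Longrightarrow\quad|u^N|\le\Lambda_1^{j_*}R.\tag{4.8}$$

Suppose that $N$ is the first index after $k$ at which the conclusion fails. By (4.3), the multipliers from $k$ to $N$ are bounded by a number $\bar R$ depending only on $R$ and $\rho$. Let $\tau_R$ be the time supplied for $\bar R$ by Proposition 4.1; under (F1) any time will do.

For $R\le R'<R''<|u^N|$, apply (4.5) at the indices $k(R')\le k(R'')$. This gives
$$\mu(R'')\le c_1(2+\rho)R'\left(\frac{\mu(R')\mu(R'')}{R'R''}\right)^{1/2},$$
and hence $\mu(R'')\le c_2\mu(R')R'/R''$. The levels $\Lambda_1^jR$, $1\le j\le j_*$, now contradict Lemma 4.4. This proves (4.8).

Next put $R_1\equiv R_0$. By Lemma 4.3, choose successively $R_{j+1}\ge\Lambda_1^{j_*}R_j$ so large that always
$$\mu(R_{j+1})\le R_j\tau_{R_j}/\Lambda.$$
Suppose $|u^N|>R_{j_*}$. For $j<j_*$, (4.8) forces $t_N-t_{k(R_j)}>\tau_{R_j}$. Hence $\mu(R_j)\ge R_j\tau_{R_j}\ge\Lambda\mu(R_{j+1})$, again contradicting Lemma 4.4. So $|u^N|\le R_{j_*}$. □

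### 4.4 Convergence and the dichotomy

**Theorem 4.1** *Let $K$ be any closed convex cone, and let the standing assumptions hold. Suppose that either*

(a) (F1) *holds, or*

(b) (F2) *holds and the states $x^i$ are bounded uniformly for small $h$.*

*Then the iterates $(x^i,u^i)$ are bounded uniformly for small $h$, and $|E(u^i-u^j)|\lesssim|t_i-t_j|^{1/2}$. Every sequence $h\downarrow0$ has a subsequence along which $\widehat x^h$ converges uniformly and $\widehat u^h$ converges weakly in $L^2$. Every such limit is a weak solution with $x$ Lipschitz and $u\in L^\infty$.*

*Under* (F2)*, the condition on the states always holds on some initial interval $[0,T_0]$ with $T_0>0$.*

*Proof* We first bound the states under (F1). Put $a_k\equiv1+|u^k|+|x^k|$. By (2.1) and (4.5) with $l=k$,
$$W_{k,N}\le a_k+c\,(t_N-t_k)W_{k,N}$$
for a constant $c$. Thus $W_{k,N}\le2a_k$ when $t_N-t_k\le\tau\equiv1/(2c)$. Let $h\le\tau/2$, and take the largest such $N$. By (4.5), some index $k'$ in the second half of the window has $|u^{k'}|\le2c_1W_{k,N}$, so $a_{k'}\lesssim a_k$. Unless $t_N=T$, we also have $t_{k'}-t_k\ge\tau/4$. Starting at $k=0$, at most $1+4T/\tau$ such windows cover $[0,T]$. Hence the states are bounded.

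In both cases Proposition 4.2 now bounds the multipliers. The Hölder estimate follows from (4.1) and (4.2), and convergence follows from Lemma 2.1.

For the last assertion, take $\rho=|x^0|+2$. Let $N$ be the first index, if any, with $|x^N|>\rho-1$. Proposition 4.2 and (4.3) give $|u^N|\lesssim1+|x^N|$, so $|x^N-x^{N-1}|\lesssim h(1+|x^N|)$. For small $h$, the pair $(h,N)$ is therefore admissible. It follows that $1\le|x^N-x^0|\lesssim t_N$, which bounds $t_N$ away from zero. □

These bounds are for a fixed initial state. We do not claim the affine dependence on $|x^0|$ that [7] obtains under (E).

**Corollary 4.1** *Let $\alpha,\beta\in[0,\pi/2)$. Consider all systems*
$$\dot x=f_0+Ax+Bu,\quad x(0)=x^0,\qquad K\ni u\perp q+Cx+Du\in K^*,$$
*in all dimensions and on all finite time intervals, with constant data, $K$ a closed convex cone, $x^0$ satisfying* (I)*, $CB$ positive definite, $D$ positive semidefinite, $\operatorname{ang}(CB)\le\alpha$ and $\operatorname{ang}D\le\beta$. The following are equivalent:*

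(a) *$\alpha+\beta\le\pi/2$;*

(b) *for every such system, the iterates* (2.1) *are bounded as $h\downarrow0$;*

(c) *every such system has a weak solution with $u\in L^p$ for some $p>1$.*

*Proof* Theorem 4.1 gives (a)⇒(b), and Lemma 2.1 gives (b)⇒(c). Theorem 3.1, with time adjoined as a state, gives (c)⇒(a). □

## 5 Concluding remarks

For linear systems, the splitting condition can be dropped from the boundedness and convergence assertions of [7, Theorem 8.1], for all cones, exactly up to total angle $\pi/2$. Beyond that angle, no superlinear integrability of the multiplier is guaranteed, even when the solution is unique.

Three questions remain open here. The cone in Theorem 3.1 is generated by infinitely many Lorentz cones, and we do not know whether a semialgebraic cone can behave in the same way. For general nonlinear data, we have not treated the critical angle. Finally, under (F2) we have bounded the states only for a short time.
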